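# Blind Disaggregation of Urban Mobility Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the activity-based model of Azaïs, Marion and Patout, traffic counts are split among journey types by means of attendance functions built from geographic data. This paper asks whether the counts can supply these functions themselves. We consider the one-dimensional model, daily totals from non-directional counters, a known graph of journeys between activities, and generic parameters. We characterize the graphs for which the expected counts, over enough days and counters, determine both the numbers of trips and the attendance at the counters, up to labels and with opposite journeys pooled. If all pairs among $M$ activities are linked, this happens exactly when $M\ge4$, and $M+1$ days are then necessary and sufficient for the $\binom M2$ journey types. For every graph that meets the criterion, we find the number of counters needed with the fewest possible days, to within one.

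## 1 Introduction

Automatic counters tell a city how many people walk or cycle past a point, but not why. Azaïs, Marion and Patout [1] recover the purpose of trips by modeling. From maps and schedules of activities, they compute an *attendance function* for each journey type: the probability that such a trip passes a given place in a given time step. The expected counts are linear combinations of these functions. The coefficients are the numbers of trips, which they estimate by maximum likelihood.

The maps must therefore be known beforehand. In this article, we ask whether they are needed at all. *Can counts collected over several days determine both the attendance functions and the numbers of trips?*

As a matrix factorization, this problem has many solutions. The microscopic model of [1] adds a constraint: the daily attendance of a journey between two activities is an affine function of a product of two factors, one for each activity. Journeys that share an activity share a factor. Whether this removes the ambiguity depends on the graph of journeys. For a known graph, daily totals and generic parameters, we prove the following.

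- Two explicit conditions on the graph are necessary and sufficient for blind disaggregation, given enough days and counters. The first alone decides whether the total number of trips can be recovered.
- When the conditions hold, the least number of days is $r+1$, where $r$ is the rank of the incidence matrix. This rank is at most the number $M$ of activities, whereas the number $K$ of journey types can be quadratic in $M$.
- With $r+1$ days, $(r+1)K$ counters are necessary and one more is sufficient.
- For the complete graph with $M\ge4$ and at least $K$ days, $K+\Theta(M)$ counters are necessary and sufficient. With known attendance functions, one already needs $K$.

In transportation, estimating demand from link counts usually assumes a known routing model, as in network tomography [12]. The closest work is that of Xia, Dai, Polak and Bierlaire [13], who estimate flows and an assignment matrix jointly. They obtain a necessary condition for uniqueness by counting equations, and give numerical evidence of recovery. Our lower bound on the number of counters is a count of the same kind. We also prove sufficient conditions.

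In signal processing, Deville [6] showed that mixtures of sources together with their pairwise products have an essentially unique factorization. His hypothesis is the linear independence of products up to order four, which requires a number of samples quartic in the number of sources; see the discussion in [10]. Our mixtures have no linear terms, and their products follow an arbitrary graph. We know of no earlier uniqueness theorem for this situation, in particular with fewer mixtures than products.

Our method uses the toric variety of the journey graph. Its linear symmetries fall under the theory of Demazure [5] and Bruns and Gubeladze [3], and Lemmas 6 and 7 are a direct calculation in that spirit. Deducing reconstruction from the symmetries of a measurement variety is an idea from distance geometry [2, 8]. The quadratic relations we use are the tetrads of factor analysis [7].

The article is organized as follows. Section 2 sets up the problem and a guiding example. Section 3 states the identifiability results, and Section 4 treats estimation and computation. Appendix A studies the underlying variety. Appendices B and C contain the proofs for Sections 3 and 4.

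## 2 Setting of the problem

### 2.1 From attendance functions to a structured factorization

The spatial domain is $[0,1]$. Each activity $\alpha\in\{1,\dots,M\}$ has a continuous spatial distribution function $F_\alpha$, the same on all days. As in [1, Section 5], a trip from $\alpha$ to $\beta$ goes straight from an origin with law $F_\alpha$ to an independent destination with law $F_\beta$. We assume that each trip lies within one observation day.

The trip passes $x$ when its endpoints lie on opposite sides of $x$. Its attendance, summed over the day, is therefore

$$
a_{\alpha\beta}(x)=F_\alpha(x)\big(1-F_\beta(x)\big)+F_\beta(x)\big(1-F_\alpha(x)\big).
$$

This is the time integral of the non-oriented flux of [1]. It does not depend on speeds or schedules. With $\sigma_\alpha=1-2F_\alpha$, it reads

$$
a_{\alpha\beta}(x)=\frac{1-\sigma_\alpha(x)\sigma_\beta(x)}2. \tag{1}
$$

Opposite journeys have the same daily attendance, so we pool them. Journey types are then the edges of a simple graph $H$ on the activities. We assume that $H$ is known and has no isolated vertex. Its edge set is $E$, and $K=|E|$.

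Counters stand at $x_1<\dots<x_J$ and are read on $D$ days. Let $N_{de}$ be the number of trips of type $e$ on day $d$, treated as a positive real parameter. Write $\sigma_{\alpha j}=\sigma_\alpha(x_j)$ and $a_{ej}=a_e(x_j)$. The $D\times J$ matrix of expected counts is

$$
m=Na. \tag{2}
$$

The unknown is $\theta=(N,\sigma)$. It ranges over the open set

$$
\Theta=(0,\infty)^{D\times K}\times\{\sigma:\ 1>\sigma_{\alpha1}>\dots>\sigma_{\alpha J}>-1\text{ for all }\alpha\}.
$$

Every such $\sigma$ comes from distributions with positive densities.

Counts cannot supply the names of the journeys. We therefore call $\theta$ **identifiable** if every $\theta'\in\overline\Theta$ with the same expected counts satisfies

$$
N'=NP,\qquad a=Pa'
$$

for some permutation matrix $P$. Its **totals are identifiable** if every such $\theta'$ satisfies $N'\mathbf 1=N\mathbf 1$, where $\mathbf 1$ is the all-ones vector. A property is **generic** if it holds outside the zero set of a nonzero polynomial, and hence almost everywhere. Genericity of $N$ requires the mix of journeys to vary from day to day.

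### 2.2 Guiding example: definition

The guiding example of [1] has three activities $L,R,U$ and journeys $LR,RL,RU,UL$. After pooling, its graph is a triangle. We will compare it with the city obtained by adding a fourth activity linked to the other three.

## 3 Identifiability

### 3.1 A criterion on the journey graph

Let $b(H)$ be the number of bipartite connected components of $H$, where isolated vertices count as such components. Set

$$
r=M-b(H).
$$

Call a set $S$ of edges *removable* if $b(H-S)=b(H)$. For an ordered pair of distinct activities, let

$$
E_{\alpha\beta}=\{\alpha\gamma\in E:\ \beta\gamma\in E\}
$$

be the set of journeys linking $\alpha$ to a partner of $\beta$. The two conditions are:

- **(C1)** Every single edge is removable.
- **(C2)** Every set $E_{\alpha\beta}$ is removable.

**Theorem 1.** *The following statements hold for generic $\theta\in\Theta$.*

1. *If (C1) and (C2) hold, $D\ge r+1$ and $J\ge(r+1)K+1$, then $\theta$ is identifiable.*
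2. *If (C1) or (C2) fails, or if $D\le r$, then $\theta$ is not identifiable, whatever $J$ is.*
3. *If (C1) holds, $D\ge r+1$ and $J\ge(r+1)K+1$, then the totals are identifiable. If (C1) fails or $D\le r$, they are not, whatever $J$ is.*

The conditions are easy to test.

| Journey graph | Totals | Disaggregation |
|---|---|---|
| Tree (for instance, home-based trips only) or odd cycle | no | no |
| Complete bipartite, both sides of size at least 2 | yes | no |
| Even cycle of length at least 6 | yes | yes |
| Complete, $M\ge4$ | yes | yes |

Suppose that deleting any one activity leaves a connected, non-bipartite graph. Then (C1) holds, and (C2) says that no activity has all its partners among the partners of another.

### 3.2 The number of counters

**Theorem 2.** *The following statements hold for generic $\theta\in\Theta$.*

1. *Let $D_*=\min(D,K)$. If $(D_*-r)J<D_*K$, then $\theta$ is not identifiable.*
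2. *If $H$ is complete, $M\ge4$, $D\ge K$ and $J\ge K+8M-11$, then $\theta$ is identifiable.*

For $D=r+1$ and a graph satisfying (C1) and (C2), part 1 requires $J\ge(r+1)K$. Theorem 1 is thus optimal to within one counter. For the complete graph and $D\ge K$, part 1 requires

$$
J\ge\frac{K^2}{K-M}=K+M+2+\frac6{M-3}.
$$

In this regime, the number of counters needed beyond $K$ is therefore of exact order $M$. Here are the resulting bounds for some complete graphs.

| $M$ | $K$ | Counters for $M+1$ days: necessary / sufficient | Counters for $K$ days: necessary / sufficient |
|---|---|---|---|
| 4 | 6 | 30 / 31 | 18 / 27 |
| 5 | 10 | 60 / 61 | 20 / 39 |
| 7 | 21 | 168 / 169 | 32 / 66 |
| 10 | 45 | 495 / 496 | 58 / 114 |

The proofs use only that $\sigma$ ranges over a nonempty open set, so both theorems also hold when the street network is a tree. Indeed, counters at distinct interior points of streets cut the tree into $J+1$ pieces with freely varying masses. Formula (1) persists if $F_\alpha(x_j)$ denotes the mass on one side of $x_j$.

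### 3.3 Recovering the activity maps

On the interval, the counts can also return the geographic data.

**Corollary 3.** *Let $H$ be complete with $M\ge4$, and let $D,J$ satisfy Theorem 1(1) or Theorem 2(2). Let $\theta$ be generic. Suppose that two counters lie strictly between the smallest and the second smallest of the medians of the activities. Then $m$ determines $N$ and all values $F_\alpha(x_j)$, up to a permutation of the activities.*

### 3.4 Guiding example: results

The triangle fails (C1), and the ambiguity is explicit. Suppose that no counter stands at the median of $L$ or $R$. For $\kappa$ close to $1$, define at each counter

$$
g=\left(\frac{1-2a_{LR}/\kappa}{1-2a_{LR}}\right)^{1/2},\qquad
(\sigma'_L,\sigma'_R,\sigma'_U)=(g\sigma_L,\ g\sigma_R,\ \sigma_U/g).
$$

This divides $a_{LR}$ by $\kappa$ and leaves the other two attendances unchanged. Multiplying the number of $LR$ trips by $\kappa$ on every day restores all expected counts. Daily totals thus cannot reveal even the overall number of trips.

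After the fourth activity is added, five days and 31 counters generically determine all six journey types.

## 4 Estimation and computation

### 4.1 Least squares for large populations

Fix $D$, $J$ and $\theta=(N,\sigma)$. Suppose that the actual numbers of trips are $N^{(\lambda)}=\lambda N+O(\sqrt\lambda)$, with $\lambda\to\infty$. Assume that the observed counts $n_{dj}$ satisfy

$$
\mathbb E\,n_{dj}=(N^{(\lambda)}a)_{dj},\qquad \operatorname{Var}n_{dj}\le\mathbb E\,n_{dj}. \tag{3}
$$

Both the Poisson model and the individual-based model of [1] satisfy (3). No independence between counters is required.

Fix $\Lambda>\max N_{de}$. Let $\widehat\theta$ be a measurable minimizer of $\|n-m(\theta')\|$ among those $\theta'\in\overline\Theta$ whose trip numbers are at most $\Lambda\lambda$.

**Theorem 4.** *Under the hypotheses of Theorem 1(1) or Theorem 2(2), for generic $\theta$,*

$$
\mathbb E\min_P\Big(\|\widehat N-N^{(\lambda)}P\|^2+\lambda^2\|P\widehat a-a\|^2\Big)=O(\lambda).
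$$

The relative error is thus $O(\lambda^{-1/2})$. This is the order given by the Fisher information of [1] at fixed $J$, where the attendance is known. Our constant depends on $\theta$ and may be large.

### 4.2 An algebraic algorithm

With more counters, no nonconvex optimization is needed to invert (2). Let $H$ be complete, $M\ge4$ and $D=K$. Write $z_1,\dots,z_J\in\mathbb R^K$ for the columns of $m$. The following procedure adapts the Lie algebra method of [4].

**Algorithm 1.**

1. Compute the space $\mathcal Q$ of polynomials of degree at most two that vanish at $0,z_1,\dots,z_J$.
2. Compute the space of affine vector fields $\xi(z)=v+Bz$ such that $\xi\cdot\nabla q\in\mathcal Q$ for all $q\in\mathcal Q$.
3. Choose a generic element of this space, and compute an eigenbasis of $B$.
4. Scale the eigenvectors so that they sum to $-2B^{-1}v$. Return them as the columns of $N$, and return $a=N^{-1}m$.

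**Proposition 5.** *In this setting, if $J\ge2K+3\binom M3+\binom M4$ and $\theta$ is generic, Algorithm 1 recovers $(N,a)$ from the exact matrix $m$, up to labels.*

For four activities, this takes six days and 25 counters.

## Concluding remarks

For generic parameters, the journey graph decides whether daily counts can replace geographic data. Additional journey types can make the problem identifiable, because they create relations among the attendance functions.

Our negative results concern daily, non-directional totals at finitely many counters. Travel delays or directions may carry further information. We have not determined the number of counters needed for $r+1<D<K$, nor the size of the constant in Theorem 4. Street networks with cycles also remain open, since (1) need not hold there.

## References

1. R. Azaïs, A. Marion, F. Patout. Macroscopic activity-based modeling of urban active mobility. arXiv:2605.13742, 2026.
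2. M. Boutin, G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32, 2004.
3. W. Bruns, J. Gubeladze. Polytopal linear groups. *J. Algebra* 218, 1999.
4. W. de Graaf, M. Harrison, J. Pílniková, J. Schicho. A Lie algebra method for rational parametrization of Severi–Brauer surfaces. *J. Algebra* 303, 2006.
5. M. Demazure. Sous-groupes algébriques de rang maximum du groupe de Cremona. *Ann. Sci. Éc. Norm. Supér.* 3, 1970.
6. Y. Deville. From separability/identifiability properties of bilinear and linear-quadratic mixture matrix factorization to factorization algorithms. *Digital Signal Processing* 87, 2019.
7. M. Drton, B. Sturmfels, S. Sullivant. Algebraic factor analysis: tetrads, pentads and beyond. *Probab. Theory Related Fields* 138, 2007.
8. I. Gkioulekas, S. Gortler, L. Theran, T. Zickler. Linear symmetries of the unsquared measurement variety. arXiv:2007.12649, 2020.
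9. J. Harris. *Algebraic Geometry: A First Course.* Springer, 1992.
10. C. Kervazo, N. Gillis, N. Dobigeon. Provably robust blind source separation of linear-quadratic near-separable mixtures. arXiv:2011.11966, 2020.
11. E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
12. Y. Vardi. Network tomography: estimating source-destination traffic intensities from link data. *J. Amer. Statist. Assoc.* 91, 1996.
13. J. Xia, W. Dai, J. Polak, M. Bierlaire. Dimension reduction for origin-destination flow estimation: blind estimation made possible. arXiv:1810.06077, 2018.

## Appendix A. The variety of attendance vectors

We work over $\mathbb C$ and use the following standard facts [9].

- Projections and Boolean combinations of constructible sets are constructible. So is the locus where the fibers of a constructible set have a given dimension.
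- A constructible subset of an irreducible variety either contains a dense Zariski-open set or lies in a proper closed subset.
- The generic fiber of a dominant morphism of irreducible varieties has dimension equal to the difference of their dimensions. Its differential is generically surjective.
- A generically injective morphism from an irreducible variety is birational onto its image.

### A.1 Notation

For $\sigma\in\mathbb C^M$, define $y(\sigma)=(\sigma_\alpha\sigma_\beta)_{\alpha\beta\in E}$. Let $X\subset\mathbb C^K$ be the Zariski closure of the image of this map. It is an irreducible cone. It lies in no affine hyperplane, because $1$ and the $y_e(\sigma)$ are distinct monomials.

Write $\circ$ for the coordinatewise product and $u_e$ for the unit vectors. The set $T=y((\mathbb C^*)^M)$ is a closed subgroup of $(\mathbb C^*)^K$. It is open and dense in $X$, and $T\circ X=X$. Each $y\in T$ is a smooth point of $X$, with tangent space $y\circ L$, where

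$$
L=\{(\ell_\alpha+\ell_\beta)_{\alpha\beta\in E}:\ \ell\in\mathbb C^M\}.
$$

The equations $\ell_\alpha+\ell_\beta=0$ for $\alpha\beta\in E$ leave one free parameter per bipartite component. Hence $\dim X=\dim L=r$. Applying the same count to $H-S$ gives

$$
S\text{ is removable}\iff L\text{ has no nonzero vector supported in }S. \tag{4}
$$

Finally, set

$$
\pi_N(y)=\tfrac12N(\mathbf 1-y).
$$

The $j$-th column of $m$ is $\pi_N(y_j)$, where $y_j=y(\sigma_{\cdot j})$.

### A.2 Affine symmetries

**Lemma 6.** *Let $\xi(y)=v+By$ satisfy $\xi(y)\in y\circ L$ for all $y\in T$. Under (C1), $v=0$. Under (C1) and (C2), $\xi(y)=c\circ y$ for some $c\in L$.*

*Proof.* Substitute $y=y(\sigma)$ in the vector

$$
\Big(\frac{v_e}{y_e}+\sum_fB_{ef}\frac{y_f}{y_e}\Big)_{e\in E}.
$$

The result is a Laurent polynomial in $\sigma$ with values in $L$, so each of its coefficients lies in $L$. There are four kinds of coefficient.

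- The coefficient of $1/y_e$ is $v_eu_e$.
- For disjoint edges $e,f$, the coefficient of $y_f/y_e$ is $B_{ef}u_e$.
- The coefficient of $\sigma_\beta/\sigma_\alpha$ is $\sum_{\alpha\gamma\in E_{\alpha\beta}}B_{\alpha\gamma,\beta\gamma}u_{\alpha\gamma}$.
- The constant coefficient is the diagonal of $B$.

By (4), the first two vanish under (C1), and the third vanishes under (C2). ∎

**Lemma 7.** *Let $\phi$ be an affine bijection of $\mathbb C^K$ with $\phi(X)=X$ and $\phi(\mathbf 1)=\mathbf 1$. Under (C1), $\phi(0)=0$. Under (C1) and (C2), $\phi$ is a permutation matrix.*

*Proof.* Let $A$ be the linear part of $\phi$. For $c\in L$ and $y\in T$, the curve $t\mapsto\phi(e^{tc}\circ\phi^{-1}(y))$ lies in $X$ and starts at $y$. Its initial velocity is

$$
A\operatorname{diag}(c)A^{-1}\big(y-\phi(0)\big),
$$

so Lemma 6 applies to this field. Taking $c=\mathbf 1$ gives $\phi(0)=0$.

Now assume (C2) as well, and choose $c\in L$ with distinct coordinates. This is possible because $H$ is simple. The matrix $A\operatorname{diag}(c)A^{-1}$ is diagonal with distinct eigenvalues, and the columns of $A$ are its eigenvectors. They are therefore multiples of distinct unit vectors. Since $A\mathbf 1=\mathbf 1$, the matrix $A$ is a permutation matrix. ∎

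### A.3 Generic projections

When $D<K$, the map $\pi_N$ has no linear inverse. The next lemma shows that a rational inverse will do.

**Lemma 8.** *Let $f$ be a rational function on $X$ with $|f(y)|\le C(1+\|y\|)$ on a dense Zariski-open set. Then $f$ is the restriction of an affine function.*

*Proof.* The rational function $g(\sigma)=f(y(\sigma))$ is locally bounded on $\mathbb C^M$, so it is a polynomial. By continuity, $|g(\sigma)|\le C(1+\|y(\sigma)\|)$ everywhere. Thus $g$ has degree at most two. Since $g(-\sigma)=g(\sigma)$, it has no linear term.

The map $y$ vanishes on each coordinate axis, and on the coordinate plane of each non-adjacent pair. On these sets $g$ is bounded, hence constant. So $g$ contains no square $\sigma_\alpha^2$, and no product $\sigma_\alpha\sigma_\beta$ with $\alpha\beta\notin E$. It is therefore an affine function of $y(\sigma)$. ∎

Call $N\in\mathbb C^{D\times K}$ *good* if its kernel meets each of $X$, $X-\mathbf 1$ and $L$ only at $0$. These three sets have dimension $r$, and $Nw=0$ imposes $D$ linear conditions on $N$ for each $w\ne0$. A generic $N$ is therefore good when $D\ge r+1$.

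**Lemma 9.** *Let $N$ be good.*

1. *A generic $y\in X$ is the only preimage of $\pi_N(y)$ in $X$.*
2. *Let $N'\in\mathbb C^{D\times K}$ be arbitrary, and suppose that $\pi_N(X)\subset\overline{\pi_{N'}(X)}$. Under (C1), $N'\mathbf 1=N\mathbf 1$. Under (C1) and (C2), $N'=NP$ for a permutation matrix $P$ with $PX=X$.*

*Proof.* The closed cone $X$ meets $\ker N$ only at $0$. By compactness of its unit sphere,

$$
\|y\|\le C\big(1+\|\pi_N(y)\|\big)\qquad(y\in X). \tag{5}
$$

Also, $\mathbf 1$ is the only zero of $\pi_N$ in $X$.

If part 1 failed, the points with a second preimage would contain a dense open set. There would then be points $y_k\to\mathbf 1$ and $y'_k\ne y_k$ in $X$ with $\pi_N(y'_k)=\pi_N(y_k)$. By (5), the $y'_k$ are bounded. Their limit points are zeros of $\pi_N$, so $y'_k\to\mathbf 1$. Since $\mathbf 1$ is a smooth point, any limit of $(y_k-y'_k)/\|y_k-y'_k\|$ is a nonzero vector of $L\cap\ker N$. This is a contradiction.

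For part 2, note that $\pi_N$ is birational onto its image, which has dimension $r$. The variety $\overline{\pi_{N'}(X)}$ is irreducible of dimension at most $r$, so it equals $\overline{\pi_N(X)}$. Therefore

$$
\phi=\pi_N^{-1}\circ\pi_{N'}
$$

is a dominant rational map from $X$ to itself. By (5), its coordinates have linear growth. By Lemma 8, $\phi$ is affine.

Since $X$ lies in no affine hyperplane, $\phi$ is bijective, $\phi(X)=X$, and $\pi_{N'}=\pi_N\circ\phi$ on all of $\mathbb C^K$. Evaluating at $\mathbf 1$ gives $\pi_N(\phi(\mathbf 1))=0$, so $\phi(\mathbf 1)=\mathbf 1$.

We can now apply Lemma 7. Under (C1),

$$
N'\mathbf 1=2\pi_{N'}(0)=2\pi_N(0)=N\mathbf 1.
$$

Under both conditions, $\phi$ is a permutation matrix $P$, and $\pi_{N'}=\pi_N\circ P=\pi_{NP}$. ∎

## Appendix B. Proofs of the identifiability results

Consider the morphism

$$
\Phi:\mathbb C^{D\times K}\times X^J\to\mathbb C^{D\times J},\qquad
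\Phi(N,y_1,\dots,y_J)=\big(\pi_N(y_j)\big)_{j\le J}.
$$

A *competitor* of a point is any point in the same fiber. Under the hypotheses of Theorem 1(1) or Theorem 2(2), we prove:

> **(★)** Every competitor of a generic point has the form $(NP,P^{-1}y_1,\dots,P^{-1}y_J)$, where $P$ is a permutation matrix preserving $X$.

This implies generic identifiability in $\Theta$. Indeed, $\sigma\mapsto y(\sigma)$ is dominant, and the real points of a proper complex algebraic set lie in the zero set of a nonzero real polynomial.

The exceptions to (★) form a constructible set. We may therefore choose generic coordinates one after another. For fixed $N$, write

$$
Z(N')=\{y\in X:\ \pi_N(y)\in\pi_{N'}(X)\}.
$$

If $Z(N')$ has dimension $r$, it is dense in $X$, and the hypothesis of Lemma 9(2) holds.

### B.1 Sufficiency in Theorem 1

First let $D=r+1$, and fix a good $N$. We count dimensions, in the manner of [11]. Consider the constructible set

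$$
\big\{(N',y_1,\dots,y_J):\ \dim Z(N')<r,\ \ y_j\in Z(N')\text{ for all }j\big\}.
$$

Its dimension is at most $DK+J(r-1)$. Since $J>DK$, this is less than $Jr=\dim X^J$. Hence, for generic $y_1,\dots,y_J$, every competitor has $\dim Z(N')=r$.

Under (C1), Lemma 9(2) gives $N'\mathbf 1=N\mathbf 1$. Under both conditions it gives $N'=NP$. Then $\pi_N(Py'_j)=\pi_N(y_j)$, and Lemma 9(1) yields $Py'_j=y_j$. This proves (★).

Now let $D>r+1$. For the totals, apply the result to every set of $r+1$ days. For (★), apply it to the first $r+1$ days, which gives $a=Pa'$. The functions $1-y_e$ are linearly independent on $X$ and $J\ge K$, so $a$ generically has rank $K$. The equality $N'a'=NPa'$ then gives $N'=NP$. ∎

### B.2 Necessity in Theorems 1 and 2

We restrict to parameters with all $\sigma_{\alpha j}\ne0$. A parameter has only finitely many relabelings. To disprove identifiability, it is thus enough to find a curve through $\theta$ in $\Theta$ along which $m$ is constant and $(N,a)$ is not.

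**Failure of (C1) or (C2).** By (4), there is a real vector $\ell$ such that $c=(\ell_\gamma+\ell_\delta)_{\gamma\delta\in E}$ is nonzero and supported either on a single edge $\alpha\beta$ or in a set $E_{\alpha\beta}$. In these two cases, set respectively

$$
h(\sigma)=\frac1{\sigma_\alpha\sigma_\beta}-1,\qquad h(\sigma)=\frac{\sigma_\beta}{\sigma_\alpha}-1.
$$

Let each column of $\sigma$ follow the differential equation $\dot\sigma_\gamma=h(\sigma)\ell_\gamma\sigma_\gamma$. Then $\dot y_e=h(\sigma)c_ey_e$. The only coordinates of $a$ that move satisfy, respectively,

$$
\dot a_{\alpha\beta}=-c_{\alpha\beta}\,a_{\alpha\beta},\qquad
\dot a_{\alpha\gamma}=c_{\alpha\gamma}(a_{\beta\gamma}-a_{\alpha\gamma})\quad(\alpha\gamma\in E_{\alpha\beta}).
$$

In both cases $\dot a=Ba$, for a constant matrix $B\ne0$ that is the same at all counters.

Set $N(t)=Ne^{-tB}$. Then $N(t)a(t)$ is constant, and the parameter stays in the open set $\Theta$ for small $t$. Generically $NB\ne0$, so $N(t)$ is not constant. In the first case, only the column $\alpha\beta$ of $N$ changes. It is multiplied by $e^{tc_{\alpha\beta}}$, so the totals change too.

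**Too few days.** Suppose that $D\le r$. For generic $\theta$, the differential of $\sigma\mapsto\pi_N(y(\sigma))$ has rank $D$ at each of the $J$ columns of $\sigma$. By the implicit function theorem, every $N'$ close to $N$ gives the same expected counts with some $\sigma'$ close to $\sigma$. Thus neither $\theta$ nor its totals are identifiable. This completes the proof of Theorem 1.

**Too few counters.** First let $D\le K$ and $(D-r)J<DK$. The map $\theta\mapsto(N,a)$ has rank $DK+rJ$, whereas $\theta\mapsto m$ has rank at most $DJ<DK+rJ$. Near a generic point, the second map has constant rank, so its fiber is a manifold. Comparing the ranks shows that this fiber has a tangent vector along which $(N,a)$ varies. This gives the required curve.

For $D>K$, write $N=GN_0$, where $N_0$ consists of the first $K$ rows and is generically invertible. Apply the previous case to $N_0$, and multiply the resulting curve $N_0(t)$ by $G$. This proves Theorem 2(1). ∎

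### B.3 Sufficiency in Theorem 2

Let $H$ be complete with $M\ge4$, so that $r=M$ and both conditions hold. By the last paragraph of B.1, we may assume $D=K$. Put $J_0=K+8M-12$.

**Step 1. Equations for $L$.** A vector $c$ lies in $L$ if and only if

$$
c_{\alpha\beta}+c_{\gamma\delta}=c_{\alpha\gamma}+c_{\beta\delta}\qquad\text{for all distinct }\alpha,\beta,\gamma,\delta. \tag{6}
$$

Necessity is clear. Conversely, (6) shows that $\ell_\alpha=(c_{\alpha\beta}+c_{\alpha\gamma}-c_{\beta\gamma})/2$ does not depend on $\beta,\gamma$, and then $\ell_\alpha+\ell_\beta=c_{\alpha\beta}$.

For an affine field $\xi$ and a four-cycle with successive edges $e,f,g,h$, define a function on $T$ by

$$
\rho_\xi=\frac{\xi_e}{y_e}-\frac{\xi_f}{y_f}+\frac{\xi_g}{y_g}-\frac{\xi_h}{y_h}.
$$

By (6), $\xi$ is tangent to $X$ at $y\in T$ exactly when all these functions vanish at $y$.

**Step 2. Tangency at few points.** Call a list of points of $T$ *tight* if the only affine fields tangent to $X$ at all of them are the fields $c\circ y$ with $c\in L$. Those fields are always tangent and form a space of dimension $M$. Tightness is therefore a Zariski-open condition. We show that some list of $J_0+1$ points is tight.

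For each edge $e=\alpha\beta$, take $\sigma_\alpha=\sigma_\beta=1$ and $\sigma_\gamma=t$ for all other $\gamma$. As $t\to0$, we have $y(\sigma)\to u_e$ and

$$
\partial_\gamma y\to u_{\alpha\gamma}+u_{\beta\gamma},\qquad
\partial_\alpha y\to u_e,\qquad
\frac{\partial_\alpha y-\partial_\beta y}{t}=\sum_{\gamma\notin e}(u_{\alpha\gamma}-u_{\beta\gamma}).
$$

These $M$ limits are linearly independent. The tangent spaces thus converge to a subspace of $\operatorname{span}\{u_f:f\cap e\ne\emptyset\}$. The limiting tangency conditions at these $K$ points imply

$$
\xi_f(u_e)=0\qquad\text{whenever }e\cap f=\emptyset.
$$

Hence each $\xi_f$ lies in a fixed space $W_f$ of affine functions, with

$$
\dim W_f=K+1-\binom{M-2}2=2M-2.
$$

For a given four-cycle, $\rho_\xi$ then lies in the sum of the four spaces $W_f/y_f$ attached to its edges. Each of them contains the constants, since $y_f\in W_f$. The sum therefore has dimension at most $4(2M-3)+1=8M-11$.

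In a space of regular functions on $T$ of dimension $k$, only the zero function vanishes at $k$ generic points. There are finitely many four-cycles, so tangency at $8M-11$ further generic points forces every $\rho_\xi$ to vanish identically. By Step 1 and Lemma 6, the limiting linear system has a solution space of dimension at most $M$.

The dimension of the solution space is upper semicontinuous in the points and their tangent spaces. For small $t\ne0$, our $K+8M-11=J_0+1$ points are therefore tight. Multiplying all points by one element of $T$ preserves tightness. It follows that $(\mathbf 1,y_1,\dots,y_{J_0})$ is tight for generic $y_1,\dots,y_{J_0}$.

**Step 3. Finitely many competitors.** Take $J=J_0$, an invertible $N$ and generic points $y_j$. A tangent vector in the kernel of $d\Phi$ satisfies

$$
\dot N(\mathbf 1-y_j)=N\dot y_j,\qquad \dot y_j\in y_j\circ L.
$$

The field $\xi(y)=N^{-1}\dot N(\mathbf 1-y)$ is then tangent at each $y_j$ and vanishes at $\mathbf 1$. By tightness, it equals $c\circ y$, and $\xi(\mathbf 1)=0$ forces $c=0$. Thus $\dot N=0$ and all $\dot y_j=0$.

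The image of $\Phi$ therefore has the dimension of its irreducible source. So the whole fiber through a generic point is finite.

**Step 4. One more counter.** The first $J_0$ counters leave finitely many matrices $N'$. A generic $y_{J_0+1}$ avoids $Z(N')$ for each of those with $\dim Z(N')<r$. The invertible matrix $N$ is good, so Lemma 9(2) gives $N'=NP$ for all the others. Invertibility then gives $Py'_j=y_j$ at every counter, including any additional ones. This proves (★). ∎

### B.4 Proof of Corollary 3

Let $\theta'\in\overline\Theta$ have the same expected counts as $\theta$, and let $P$ be given by (★). It preserves $X$ and $\mathbf 1$, hence also $L$. It therefore preserves the linear relations among the incidence vectors of the edges.

Two distinct edges are disjoint exactly when the sum of their incidence vectors equals that of another pair. Thus $P$ preserves disjointness. As in Whitney's theorem on line graphs, it sends the star at a vertex to $M-1$ pairwise intersecting edges. These form a star, or possibly a triangle if $M=4$.

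Let $j<j'$ be the two distinguished counters. At both, one activity $\alpha$ has $\sigma_\alpha<0$, and all other coordinates are positive. If $M=4$, the product of the coordinates of $y_j$ over any star is negative. The product of the coordinates of $y'_j$ over any triangle is a real square. So stars correspond to stars in all cases, and $P$ comes from a permutation of the activities.

After relabeling, $y'_i=y_i$ at every counter $i$. All $\sigma_{\gamma i}$ are generically nonzero and $H$ is complete, so $\sigma'_{\cdot i}=\varepsilon_i\sigma_{\cdot i}$ with $\varepsilon_i=\pm1$.

Fix $\beta\ne\alpha$, and recall that the rows of $\sigma'$ are nonincreasing. If $\varepsilon_j=-1$, then either $\varepsilon_{j'}=1$, which makes row $\beta$ pass from negative to positive, or $\varepsilon_{j'}=-1$, which makes it increase as well. Hence $\varepsilon_j=1$.

For $i<j$, both $\sigma_{\beta i}$ and $\sigma'_{\beta i}$ are then positive. For $i>j$, both $\sigma_{\alpha i}$ and $\sigma'_{\alpha i}$ are negative. So every $\varepsilon_i$ equals $1$. ∎

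## Appendix C. Proofs for estimation and computation

### C.1 Proof of Theorem 4

By (★), the fiber of $\Phi$ through a generic point is its finite orbit under the permutation matrices preserving $X$. The differential of $\Phi$ is generically injective, and by symmetry it is injective at every point of that orbit.

Let $\mathcal K$ be the compact set of $\theta'\in\overline\Theta$ whose trip numbers are at most $\Lambda$. There is a constant $C$, depending on $\theta$ and $\Lambda$, such that

$$
\min_P\big(\|N'-NP\|+\|Pa'-a\|\big)\le C\|m(\theta')-m(\theta)\|\qquad(\theta'\in\mathcal K). \tag{7}
$$

Indeed, when $(N',y'_1,\dots,y'_J)$ is near the orbit, (7) follows from the injectivity of the differential at these smooth points. Away from the orbit, the left side is bounded, and $\|m(\theta')-m(\theta)\|$ is bounded below by compactness.

The rescaled estimator $\theta'=(\widehat N/\lambda,\widehat\sigma)$ minimizes $\|n/\lambda-m(\cdot)\|$ over $\mathcal K$, which contains $\theta$. Hence

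$$
\|m(\theta')-m(\theta)\|\le2\|n/\lambda-m(\theta)\|.
$$

By (3) and $N^{(\lambda)}=\lambda N+O(\sqrt\lambda)$, the right side has mean square $O(1/\lambda)$. Apply (7), multiply by $\lambda$, and replace $\lambda N$ by $N^{(\lambda)}$ at a cost of $O(\sqrt\lambda)$. ∎

### C.2 Proof of Proposition 5

The generic matrix $N$ is invertible, so we may work in the coordinates $y=\pi_N^{-1}(z)$. The point $z=0$ becomes $y=\mathbf 1$.

Substituting $y=y(\sigma)$ in the monomials of degree at most two gives the constant, the $K$ products $\sigma_\alpha\sigma_\beta$, and quartic monomials of the three forms

$$
\sigma_\alpha^2\sigma_\beta^2,\qquad \sigma_\alpha^2\sigma_\beta\sigma_\gamma,\qquad \sigma_\alpha\sigma_\beta\sigma_\gamma\sigma_\delta.
$$

There are $K$, $3\binom M3$ and $\binom M4$ of these, respectively. The functions on $X$ of degree at most two that vanish at $\mathbf 1$ thus form a space of dimension $2K+3\binom M3+\binom M4\le J$. For generic counters, $\mathcal Q$ is therefore the space of polynomials of degree at most two vanishing on all of $X$.

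The only coincidences among the substituted monomials come from the three pairings of four activities. So $\mathcal Q$ is spanned by the tetrads $q=y_ey_g-y_fy_h$ of the four-cycles.

On $T$, we have $\xi\cdot\nabla q=y_ey_g\,\rho_\xi$. A field that preserves $\mathcal Q$ is therefore tangent to $X$ on $T$, by Step 1 of B.3. By Lemma 6, it equals $c\circ y$ with $c\in L$. Conversely, such a field multiplies each tetrad by a scalar.

In the coordinates $z$, the fields found by the algorithm are thus exactly

$$
\xi(z)=N\operatorname{diag}(c)N^{-1}\big(z-\tfrac12N\mathbf 1\big),\qquad c\in L\cap\mathbb R^K.
$$

A generic $c$ has distinct nonzero coordinates. The eigenvectors of $B=N\operatorname{diag}(c)N^{-1}$ are then the columns of $N$, up to order and scale. Finally, $-2B^{-1}v=N\mathbf 1$ is the sum of those columns, which fixes their scales. ∎
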